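# Relative Error and Minimax Rates for a Bootstrap Local Bandwidth Selector in Nonparametric Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the wild bootstrap estimate of the conditional mean squared error of local linear backfitting at a fixed interior point. Martínez-Miranda et al. (2005) showed, for two weakly dependent covariates, that its absolute error tends to zero. We bound its relative error, uniformly over the candidate bandwidths, for any fixed number of covariates with a smooth positive density on a cube. The kernel is smooth, the pilot is oversmoothed, and the bandwidths are of larger order than $(\log n/n)^{1/2}$.

If the bias coefficients of the covariates share a sign, the relative error vanishes and the bootstrap bandwidth is asymptotically optimal. If they take both signs and the components have Hölder smoothness $s>2$, the same holds for a suitable pilot when the largest candidate bandwidth is $o(n^{-1/(2s+1)})$. Under Gaussian errors, this threshold and the rates for that pilot cannot be improved in the local minimax sense. For a local linear pilot we find a boundary term, carried to interior points by dependence between the covariates, which can cost the selector a power of $n$. A data-driven pilot of degree $p\ge s-1$ adapts to $s>2$ up to logarithmic factors.

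**Key Words:** Wild Bootstrap, Backfitting, Local Bandwidth, Bias Cancellation, Minimax Rate.

## 1. INTRODUCTION

The additive regression model

$$Y=\alpha+\sum_{d=1}^D m_d(X_d)+\varepsilon \tag{1}$$

can be estimated at the one-dimensional rate for every fixed $D$ (Stone, 1985). It is usually fitted by backfitting (Buja, Hastie and Tibshirani, 1989). The bias and variance of backfitting with local polynomials were found by Opsomer and Ruppert (1997) for $D=2$ and by Opsomer (2000) for larger $D$, under conditions that limit the dependence between covariates. Mammen, Linton and Nielsen (1999) avoided such conditions for a different estimator, smooth backfitting, by treating it as the solution of an integral equation. We borrow that point of view.

Bandwidth theory for these estimators has mostly concerned global criteria. Opsomer and Ruppert (1998) developed a plug-in rule. Mammen and Park (2005) obtained uniform expansions of an averaged error for smooth backfitting, over bandwidths of exact order $n^{-1/5}$. Recent work on inference, such as Kim and Choi (2026), corrects the bias of smooth backfitting along nonrandom bandwidth sequences.

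Choosing a local bandwidth by bootstrapping the mean squared error (MSE) goes back to Härdle and Bowman (1988) and Hall (1990). Härdle and Marron (1991) combined the wild bootstrap of Wu (1986) with an oversmoothed pilot. González-Manteiga, Martínez-Miranda and Pérez-González (2004) used this scheme for multivariate local linear regression.

Our starting point is its extension to additive models by Martínez-Miranda, Raya-Miranda, González-Manteiga and González-Carmona (2005). Their Theorem 1 says that the bootstrap estimate satisfies $\mathrm{MSE}^*-\mathrm{MSE}\to0$ in probability along a given bandwidth sequence. It assumes $D=2$ and $\sup|f/(f_1f_2)-1|<1$, where $f$ is the design density and $f_1,f_2$ are its marginals. Since the MSE itself tends to zero, that conclusion does not justify minimizing $\mathrm{MSE}^*$. Those authors also point to the case $D>2$ and to the choice of the pilot as unresolved difficulties.

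A relative statement has to deal with cancellation between the biases caused by different covariates. Bias cancellation is known in density estimation (Terrell and Scott, 1992; Sain and Scott, 2002), and Devroye and Lugosi (2000) proved that unrestricted variable bandwidths cannot be tuned optimally in $L_1$. The closest setting is that of Arai and Ichimura (2018), who choose two bandwidths for a regression discontinuity estimator. They distinguish two sign patterns, and under cancellation they replace the MSE minimizer by another target. We keep the exact minimizer and determine when its risk can be matched.

In this paper $D$ is any fixed number, $f$ is smooth and positive on a cube, and no further limit is placed on the dependence. Under the kernel and bandwidth conditions of Section 3.2, we obtain the following results at a fixed interior point.

- Theorem 1 bounds $\sup_{\mathbf h}|\mathrm{MSE}^*/\mathrm{MSE}-1|$.
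- Theorem 2 describes the selected bandwidth, its risk and the law of the resulting estimator, when the bias coefficients share a sign or take both signs.
- Theorem 3 gives matching local minimax lower bounds for Gaussian errors and smoothness $s>2$.
- Theorem 4 gives the leading error of the bootstrap bias for the original local linear pilot when $s>3$.
- Theorem 5 provides a data-driven pilot.

To our knowledge, results of this kind have not been available for pointwise bandwidth choice in backfitting, even for $D=2$.

Section 2 fixes the notation and Section 3 states the results. Section 4 works out an example and Section 5 concludes. The proofs are in the Appendix.

## 2. NOTATION AND PRELIMINARY DEFINITIONS

We observe independent copies $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, of $(\mathbf X,Y)$ from (1), where $\mathbf X_i=(X_{1i},\dots,X_{Di})^T\in[0,1]^D$ and $D\ge2$. Write $m=\alpha+\sum_dm_d$, with $\mathrm E\,m_d(X_d)=0$. The errors satisfy $\mathrm E[\varepsilon\mid\mathbf X]=0$ and $\mathrm E[\varepsilon^2\mid\mathbf X]=\sigma^2(\mathbf X)$, and we put $\sigma_d^2(u)=\mathrm E[\varepsilon^2\mid X_d=u]$. The densities of $\mathbf X$, $X_d$ and $(X_d,X_k)$ are $f$, $f_d$ and $f_{dk}$.

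The estimation point $\mathbf x\in(0,1)^D$ is fixed and is often left out of the notation. Sample averages are denoted by $P_n$, and $|\mathbf h|=\max_dh_d$. For a kernel $K$, let $K_h=h^{-1}K(\cdot/h)$, $\mu_2=\int t^2K(t)\,dt$ and $R(K)=\int K^2$. We write $U_n\asymp_PU_n'$ if both ratios of these quantities are bounded in probability.

### 2.1. Estimation by backfitting

For covariate $d$, put $\hat s_j(u)=P_n[K_{h_d}(X_d-u)\{(X_d-u)/h_d\}^j]$. The equivalent kernel of degree $p$ is

$$W_d(u,v)=e_1^T\big[\hat s_{j+l}(u)\big]_{0\le j,l\le p}^{-1}\Big(1,\tfrac{v-u}{h_d},\dots,\big(\tfrac{v-u}{h_d}\big)^p\Big)^TK_{h_d}(v-u). \tag{2}$$

Let $\mathbf S_d$ have entries $n^{-1}W_d(X_{di},X_{dj})$. The backfitting vectors solve

$$\widehat{\mathbf m}_d=(\mathbf I-\mathbf 1\mathbf 1^T/n)\,\mathbf S_d\Big(\mathbf Y-\sum_{k\ne d}\widehat{\mathbf m}_k\Big),\qquad d=1,\dots,D. \tag{3}$$

As in Martínez-Miranda et al. (2005), one more smoothing step extends the fit to the whole cube:

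$$\widehat m_{\mathbf h}(\mathbf z)=\bar Y+\sum_d\theta_d(z_d),\qquad \theta_d(u)=\frac1n\sum_iW_d(u,X_{di})\Big(Y_i-\bar Y-\sum_{k\ne d}\widehat{\mathbf m}_{k,i}\Big). \tag{4}$$

The symbol $\widehat m_{\mathbf h}$ will always mean the local linear fit. Other degrees occur only in the pilot.

### 2.2. The local error criterion

The estimator is linear, $\widehat m_{\mathbf h}(\mathbf x)=\sum_iw_i(\mathbf h)Y_i$. Its conditional mean squared error given the design is $\mathrm{MSE}(\mathbf h)=\mathrm B_{\mathbf h}^2+\mathrm V_{\mathbf h}$, where

$$\mathrm B_{\mathbf h}=\sum_iw_i(\mathbf h)m(\mathbf X_i)-m(\mathbf x),\qquad \mathrm V_{\mathbf h}=\sum_iw_i(\mathbf h)^2\sigma^2(\mathbf X_i). \tag{5}$$

Let $\mathbf h_{opt}$ minimize it over $H_n=[a_n,A_n]^D$.

The dependence between covariates enters through the operator

$$(T\theta)_d(u)=\sum_{k\ne d}\int_0^1\Big\{\frac{f_{dk}(u,v)}{f_d(u)}-f_k(v)\Big\}\theta_k(v)\,dv. \tag{6}$$

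We show in the Appendix that $(\mathrm{Id}+T)^{-1}=\mathrm{Id}-Q$, where $Q$ has a continuously differentiable matrix kernel $Q_{kd}(u,v)$. Put $q_d(v)=\sum_kQ_{kd}(x_k,v)$ and

$$\Gamma_d(\phi)=\frac{\mu_2}2\Big\{\phi''(x_d)-\int_0^1q_d\,\phi''\Big\},\qquad b_d=\Gamma_d(m_d),\qquad v_d=\frac{R(K)\sigma_d^2(x_d)}{f_d(x_d)}. \tag{7}$$

We call $\mathbf x$ *definite* if the bias coefficients $b_d$ are all positive or all negative. We call it *indefinite* if two of them have opposite signs. For independent covariates $q_d=0$, and these words describe the Hessian of $m$ at $\mathbf x$.

## 3. WILD BOOTSTRAP FOR ADDITIVE MODELS

### 3.1. Bootstrapping the conditional mean squared error

The pilot $\widehat m_0$ is the fit (4) with degree $p\ge1$ and bandwidths $g_1,\dots,g_D$. The bootstrap responses are $\widehat m_0(\mathbf X_i)+\varepsilon_i^*$. Given the data, the $\varepsilon_i^*$ are independent with mean zero and variance $\{Y_i-\widehat m_0(\mathbf X_i)\}^2$. As Martínez-Miranda et al. (2005) observed, the bootstrap mean squared error then has the closed form $\mathrm{MSE}^*(\mathbf h)=\mathrm B_{\mathbf h}^{*2}+\mathrm V_{\mathbf h}^*$, with

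$$\mathrm B^*_{\mathbf h}=\sum_iw_i(\mathbf h)\widehat m_0(\mathbf X_i)-\widehat m_0(\mathbf x),\qquad \mathrm V^*_{\mathbf h}=\sum_iw_i(\mathbf h)^2\{Y_i-\widehat m_0(\mathbf X_i)\}^2. \tag{8}$$

Their theorem concerns $p=1$. Let $\widehat{\mathbf h}$ be a measurable minimizer of $\mathrm{MSE}^*$ over $H_n$. We study the relative error and the risk ratio

$$\mathcal E_n=\sup_{\mathbf h\in H_n}\Big|\frac{\mathrm{MSE}^*(\mathbf h)}{\mathrm{MSE}(\mathbf h)}-1\Big|,\qquad \mathcal R_n=\frac{\mathrm{MSE}(\widehat{\mathbf h})}{\mathrm{MSE}(\mathbf h_{opt})}.$$

If $\mathcal E_n<1$, then $1\le\mathcal R_n\le(1+\mathcal E_n)/(1-\mathcal E_n)$.

### 3.2. Uniform relative consistency

**Assumptions:**

A1. $K$ is a symmetric probability density that vanishes outside $[-1,1]$, has three continuous derivatives on $\mathbb R$, and satisfies $K(0)>0$.

A2. $f$ is strictly positive and twice continuously differentiable on $[0,1]^D$.

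A3. $\sigma^2$ is continuous and strictly positive on $[0,1]^D$, and $\mathrm E[\varepsilon^4\mid\mathbf X]$ is bounded.

A4. Each $m_d$ belongs to $C^s[0,1]$, with $s\ge2$. For $s=2$ this means two continuous derivatives. For $s>2$ it means that the derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$.

A5. $na_n^2/\log n\to\infty$, $na_n^5\to0$, $nA_n^5\to\infty$ and $A_n\to0$.

A6. $g_d=c_dg$ with fixed $c_d>0$, where $g\to0$ and $ng^5\to\infty$.

The first result is a uniform version of the expansions of Opsomer and Ruppert (1997) and Opsomer (2000), proved here without their dependence conditions.

**Lemma 1.** *Assume A1–A6. There are events $\Omega_n$, determined by the design, with $P(\Omega_n)\to1$, on which (3) has a unique solution for the pilot and for every $\mathbf h\in H_n$. On $\Omega_n$, the functions $\mathrm B_{\mathbf h}$ and $\mathrm V_{\mathbf h}$ are continuous in $\mathbf h$ and satisfy, uniformly on $H_n$,*

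$$\mathrm B_{\mathbf h}=\sum_db_dh_d^2+o(|\mathbf h|^2),\qquad \mathrm V_{\mathbf h}=\{1+o(1)\}\sum_d\frac{v_d}{nh_d}. \tag{9}$$

The accuracy of the pilot and of its curvature will be measured by

$$\tau_n=g^{\min(s,p+1)}+(ng)^{-1/2},\qquad \rho_n=\pi_n+(ng^5)^{-1/2}.$$

Here $\pi_n=g^{\min\{s-2,\,\max(1,p-1)\}}$ if $s>2$, and $\pi_n=g+\max_d\sup_{|u-v|\le g}|m_d''(u)-m_d''(v)|$ if $s=2$. In either case $\rho_n\to0$. Let $\Lambda_n=1$ if $\mathbf x$ is definite, and $\Lambda_n=(nA_n^5)^{1/2}$ otherwise.

**Theorem 1.** *Under A1–A6,*

$$\sup_{\mathbf h\in H_n}\frac{|\mathrm B^*_{\mathbf h}-\mathrm B_{\mathbf h}|}{\min(\rho_n|\mathbf h|^2,\tau_n)}=O_P(1), \tag{10}$$

$$\sup_{\mathbf h\in H_n}\Big|\frac{\mathrm V^*_{\mathbf h}}{\mathrm V_{\mathbf h}}-1\Big|=O_P\{(na_n)^{-1/2}\}+o_P(\rho_n). \tag{11}$$

*Consequently,*

$$\mathcal E_n=O_P\big\{\Lambda_n\rho_n+\Lambda_n^2\rho_n^2+(na_n)^{-1/2}\big\}. \tag{12}$$

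*In particular, $\mathcal E_n\to0$ and $\mathcal R_n\to1$ in probability at every definite point. The same holds at every other interior point if $nA_n^5\rho_n^2\to0$.*

**Remark 1.** At a definite point, two continuous derivatives of $m$ suffice for relative consistency, and the usual requirement $h_d/g_d\to0$ is not needed. Some of our conditions are stronger than those of Martínez-Miranda et al. (2005). The kernel is smoother and nonnegative, the support is a cube, the pilot bandwidths have a common order, and candidate bandwidths must exceed the order $(\log n/n)^{1/2}$ rather than $\log n/n$. The condition $ng^5\to\infty$ follows from their oversmoothing assumption as soon as bandwidths of order $n^{-1/5}$ are candidates.

### 3.3. The bootstrap bandwidth selector

Define a scale $\ell_n$ and a vector $\mathbf t^\circ$ as follows.

- At a definite point, $\ell_n=n^{-1/5}$, and $\mathbf t^\circ$ minimizes $(\sum_db_dt_d^2)^2+\sum_dv_d/t_d$ over $(0,\infty)^D$.
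- At an indefinite point, $\ell_n=A_n$, and $\mathbf t^\circ$ minimizes $\sum_dv_d/t_d$ over $\{\mathbf t\in(0,1]^D:\sum_db_dt_d^2=0\}$.

Both problems are strictly convex in the variables $t_d^2$ and have compact sublevel sets. Hence $\mathbf t^\circ$ exists and is unique. Denote the minimum value by $\Psi$.

**Theorem 2.** *Assume A1–A6, and let $\mathbf x$ be definite or indefinite.*

*(a) In probability, $\widehat{\mathbf h}/\ell_n$ and $\mathbf h_{opt}/\ell_n$ tend to $\mathbf t^\circ$, while $n\ell_n\mathrm{MSE}^*(\widehat{\mathbf h})$ and $n\ell_n\mathrm{MSE}(\mathbf h_{opt})$ tend to $\Psi$.*

*(b) At an indefinite point,*

$$\mathcal R_n=\{1+o_P(1)\}\Big\{1+\frac{nA_n}{\Psi}\big(\mathrm B^*_{\widehat{\mathbf h}}-\mathrm B_{\widehat{\mathbf h}}\big)^2\Big\}, \tag{13}$$

*and $\mathrm{MSE}(\widehat{\mathbf h})=O_P\{(nA_n)^{-1}+\tau_n^2\}$.*

*(c) In distribution,*

$$\big\{\widehat m_{\widehat{\mathbf h}}(\mathbf x)-m(\mathbf x)-\mathrm B_{\widehat{\mathbf h}}\big\}\big/\big(\mathrm V^*_{\widehat{\mathbf h}}\big)^{1/2}\to N(0,1). \tag{14}$$

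*If $\mathcal R_n\to1$ in probability, then $\mathrm B_{\widehat{\mathbf h}}$ may be replaced by $\mathrm B^*_{\widehat{\mathbf h}}$ in (14).*

**Remark 2.** The last assertion gives a confidence interval that remains valid after the bandwidth has been selected. Part (a) alone does not imply that the selector is good. At an indefinite point, a small relative error in the bandwidth can undo the cancellation of the biases.

### 3.4. Minimax rates

Let $s>2$ and $g_*=n^{-1/(2s+1)}$. Fix a model $(f,m^0,\sigma_0^2)$ satisfying A2–A4 in which $\mathbf x$ is definite or indefinite. Let $\mathcal N$ consist of the additive models with the same $f$, conditionally Gaussian errors, continuous $\sigma^2$, and

$$\|m-m^0\|_{C^s}\le\epsilon,\qquad\|\sigma^2-\sigma_0^2\|_\infty\le\epsilon.$$

The constant $\epsilon>0$ is so small that $\sigma^2$, and those $b_d$ that are nonzero at $m^0$, stay bounded away from zero on $\mathcal N$. Put

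$$r_n=(na_n)^{-1/2}+\begin{cases}n^{-(s-2)/(2s+1)}&\text{at a definite point,}\\ (A_n/g_*)^{5/2}&\text{at an indefinite point.}\end{cases}$$

**Theorem 3.** *Assume A1 and A5, and let the bootstrap use $p\ge s-1$ and $g=g_*$. There is $c>0$ such that the following hold.*

*(a) For all large $n$, every estimator $\widetilde{\mathrm{MSE}}$ of the error surface satisfies*

$$\sup_{\mathcal N}P\Big\{\sup_{\mathbf h\in H_n}\Big|\frac{\widetilde{\mathrm{MSE}}(\mathbf h)}{\mathrm{MSE}(\mathbf h)}-1\Big|>c\min(r_n,1)\Big\}\ge\frac13.$$

*If $r_n=O(1)$, the bootstrap attains this bound: $\mathcal E_n=O_P(r_n)$ uniformly on $\mathcal N$.*

*(b) At an indefinite point, for all large $n$, every selector $\widetilde{\mathbf h}$ with values in $H_n$ satisfies*

$$\sup_{\mathcal N}P\Big\{\mathrm{MSE}(\widetilde{\mathbf h})>\frac{c}{n\min(A_n,g_*)}\Big\}\ge\frac13.$$

*The bootstrap selector has $\mathrm{MSE}(\widehat{\mathbf h})=O_P[\{n\min(A_n,g_*)\}^{-1}]$ uniformly on $\mathcal N$.*

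*(c) At an indefinite point, there is a selector with values in $H_n$ for which $\mathrm{MSE}(\widetilde{\mathbf h})/\mathrm{MSE}(\mathbf h_{opt})\to1$ in probability, uniformly on $\mathcal N$, if and only if $A_n/g_*\to0$. In that case $\widehat{\mathbf h}$ is such a selector.*

### 3.5. Choice of the pilot

We first examine the local linear pilot. Let $\nu_j=\int_0^1t^jK(t)\,dt$ and

$$c_K=\frac{K(0)\nu_2(\nu_1\nu_3-\nu_2^2)}{(\nu_0\nu_2-\nu_1^2)^2},$$

which is positive by the Cauchy–Schwarz inequality. Define

$$\lambda_d=\frac{\mu_2c_Kc_d}{4}\{q_d(0)m_d''(0)+q_d(1)m_d''(1)\},\qquad \varsigma_d^2=\frac{\mu_2^2R(K'')\sigma_d^2(x_d)}{4c_d^5f_d(x_d)}.$$

**Theorem 4.** *Assume A1–A6 with $p=1$, $s>3$ and $A_n/g\to0$, so that $\rho_n=g+(ng^5)^{-1/2}$. Uniformly on $H_n$,*

$$\mathrm B^*_{\mathbf h}-\mathrm B_{\mathbf h}=\sum_dh_d^2\big\{g\lambda_d+(ng^5)^{-1/2}Z_{nd}\big\}+o_P(\rho_n|\mathbf h|^2), \tag{15}$$

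*where the $Z_{nd}$ do not depend on $\mathbf h$ and converge jointly to independent $N(0,\varsigma_d^2)$ variables. Moreover:*

*(a) If $\mathbf x$ is definite and some $\lambda_d\ne0$, then $\mathcal E_n\asymp_Pg+(ng^5)^{-1/2}$.*

*(b) If $\mathbf x$ is indefinite and $\sum_d(t_d^\circ)^2\lambda_d\ne0$, then $\mathcal R_n\asymp_P1+nA_n^5g^2$. Each of the statements $\mathcal E_n\to0$ and $\mathcal R_n\to1$, in probability, is then equivalent to $nA_n^5g^2\to0$.*

**Remark 3.** Although $\mathbf x$ is interior, $\lambda_d$ involves the curvature of $m_d$ at the ends of its support. It vanishes for independent covariates. In case (a), the error is smallest for $g\asymp n^{-1/7}$, and the order $g\asymp n^{-1/9}$ of Härdle and Marron (1991) gives only $\mathcal E_n\asymp_Pn^{-1/9}$. For $s=4$, a local cubic pilot with $g\asymp n^{-1/9}$ gives $O_P(n^{-2/9})$ by Theorem 1.

Next we choose the pilot from the data by the method of Lepski (1990). Let $\widehat m_{0,g}$ be the pilot with all bandwidths equal to $g$, and let $\mathcal G$ be the set of powers of two in $[n^{-1/5},1/\log n]$. For an additive function $\phi$ on the cube, put $\|\phi\|_{(g)}=\|\phi\|_\infty+g^2\sum_d\|\phi_d''\|_\infty$. Let $\widehat g$ be the largest $g\in\mathcal G$ such that

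$$\|\widehat m_{0,g}-\widehat m_{0,g'}\|_{(g')}\le(ng')^{-1/2}\log n\quad\text{for all }g'\in\mathcal G\text{ with }g'\le g.$$

**Theorem 5.** *Assume A1–A5 with $2<s\le p+1$, and use the pilot $\widehat m_{0,\widehat g}$. Then Theorems 1 and 2 hold with $\rho_n=n^{-(s-2)/(2s+1)}\log n$ and $\tau_n=n^{-s/(2s+1)}\log n$.*

**Remark 4.** With $a_n=n^{-1/3}$ and $A_n=1/\log n$, this procedure uses neither $s$ nor the type of the point. At definite points it has $\mathcal R_n\to1$ in probability. At indefinite points, Theorem 2(b) and (c) give $\widehat m_{\widehat{\mathbf h}}(\mathbf x)-m(\mathbf x)=O_P(n^{-s/(2s+1)}\log n)$. This is faster than $n^{-2/5}$, although the final fit is local linear.

## 4. AN EXAMPLE WITH BACKFITTING

### 4.1. The additive model

Let $D=2$, $\varphi(u)=2u-1$ and $0<\vartheta<1/3$. Take standard normal errors and

$$f(u,v)=1+3\vartheta\varphi(u)\varphi(v),\qquad m_1=m_2=\varphi^3/24.$$

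The marginals are uniform, $m_d''=\varphi$, and $\sup|f/(f_1f_2)-1|=3\vartheta<1$.

Each off-diagonal block of $T$ is $\vartheta$ times the projection onto $\varphi$. Inverting a $2\times2$ matrix gives, with $c_1=c_2=1$,

$$q_1(v)=3\vartheta\varphi(v)\frac{\varphi(x_2)-\vartheta\varphi(x_1)}{1-\vartheta^2},\qquad b_1=\frac{\mu_2}2\,\frac{\varphi(x_1)-\vartheta\varphi(x_2)}{1-\vartheta^2},\qquad\lambda_1=3\vartheta c_Kb_2,$$

and symmetrically for $d=2$. The indefinite points form a nonempty open set. At such a point, the constraint on $\mathbf t^\circ$ yields

$$\sum_d(t_d^\circ)^2\lambda_d=3\vartheta c_K(t_1^\circ)^2(b_2^2-b_1^2)/b_2,$$

which is nonzero unless $x_1+x_2=1$.

### 4.2. Discussion

Take an indefinite point off that line, with $H_n=[n^{-1/3},n^{-1/8}]^2$, $p=1$ and $g=n^{-1/9}$. The assumptions of Martínez-Miranda et al. (2005) hold for every bandwidth sequence in $H_n$. Theorems 2 and 4 give

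$$\mathrm{MSE}(\mathbf h_{opt})\asymp_P\mathrm{MSE}^*(\widehat{\mathbf h})\asymp_Pn^{-7/8},\qquad \mathrm{MSE}(\widehat{\mathbf h})\asymp_Pn^{-13/18}.$$

The selected bandwidth is asymptotically equivalent to the optimal one. Nevertheless, its risk is of larger order than the $n^{-4/5}$ achieved by any bandwidths of order $n^{-1/5}$. Their assumptions therefore do not imply uniform relative consistency. With a local cubic pilot and the same $g$ and $H_n$, Theorem 1 gives $\mathcal E_n\to0$ and $\mathcal R_n\to1$.

## 5. CONCLUDING REMARKS

Under A1–A6, the bootstrap reproduces the whole error surface at definite points. At indefinite points its success depends on the largest candidate bandwidth. Theorem 3 shows that, with a suitable pilot, this limitation is shared by every method.

The results concern a fixed interior point and the solution of (3); we make no claim about the convergence of any iterative algorithm. Points that are neither definite nor indefinite are covered by the upper bounds of Theorem 1, but we do not claim that these are sharp there.

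## APPENDIX: PROOFS

The letters $C$ and $c$ denote positive constants. Unless stated otherwise, we work on $\Omega_n$, and moments of expressions involving the errors are conditional on the design. Terms written $o(\cdot)$ are uniform in the bandwidths, in the arguments and over designs in $\Omega_n$. Norms of vectors of functions are summed over coordinates.

For absolutely continuous $F$, an interval $I\subset[0,1]$ and $0<t\le1$, we use the elementary inequalities

$$\sup_I|F|\le\frac1{|I|}\int_I|F|+\int_I|F'|,\qquad\|F\|_\infty^2\le\frac2t\|F\|_2^2+2t\|F'\|_2^2. \tag{16}$$

We also use the maximal average

$$\mathcal M_d(F)=\sup_{0<t\le1}\frac1t\int_{[x_d-t,x_d+t]\cap[0,1]}|F|,$$

which lies between $\|F\|_1$ and $2\|F\|_\infty$.

**Proof of Lemma 1.** Let $A_n'=\max(A_n,g_1,\dots,g_D,1/\log n)$. Steps 1 and 2 apply to any fixed degree $p\ge1$ and all bandwidths in $[a_n,A_n']$, so they also cover the pilots.

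*Step 1: the design.* By A5, we can choose $\delta$ and $\gamma$, depending on $n$, with

$$1/\delta\in\mathbb N,\qquad\delta/\gamma\to0,\qquad\gamma/a_n\to0,\qquad n\delta^2/\log n\to\infty.$$

Divide $[0,1]$ into cells of length $\delta$. Let $\Omega_n$ be the event that, for all $d\ne k$ and all cells $I,I'$, the averages $P_n[1_{I'}(X_d)1_I(X_k)]$ and $P_n[\sigma^2(\mathbf X)1_I(X_d)]$ equal their expectations up to a relative error $\{\log n/(n\delta^2)\}^{1/4}$. Bernstein's inequality and a union bound give $P(\Omega_n)\to1$.

Approximation by Riemann sums on the cells gives

$$\hat s_j(u)=f_d(u)\int_{-u/h_d}^{(1-u)/h_d}t^jK(t)\,dt+o(1).$$

The range of integration contains $[0,1]$ or $[-1,0]$. The inverse matrix in (2) is therefore uniformly bounded, and differentiation gives

$$|\partial_u^i\partial_v^j\partial_{h_d}^lW_d(u,v)|\le Ch_d^{-1-i-j-l}\,1\{|u-v|\le h_d\},\qquad i+j+l\le3. \tag{17}$$

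It follows that, for a cell $I$, $k\ne d$ and $j\le2$,

$$P_n\big[\{1+h_d^j|\partial_u^jW_d(u,X_d)|\}1_I(X_k)\big]\le C\delta. \tag{18}$$

For degree one and $u\in[h_d,1-h_d]$,

$$W_d(u,v)=K_{h_d}(v-u)\{f_d(u)^{-1}+o(1)\}. \tag{19}$$

Finally, $P_n[W_d(u,X_d)\Pi(X_d)]=\Pi(u)$ for polynomials $\Pi$ of degree at most $p$. This identity can be differentiated in $u$.

*Step 2: the backfitting operator.* In $\prod_dL^2(f_d)$, the operator $T$ is bounded and self-adjoint, and

$$\langle\theta,(\mathrm{Id}+T)\theta\rangle=\mathrm{Var}\Big\{\sum_d\theta_d(X_d)\Big\}+\sum_d\{\mathrm E\,\theta_d(X_d)\}^2\ge\frac{\inf f}{\sup f}\,\langle\theta,\theta\rangle.$$

The inequality, of the type used by Stone (1985), follows by comparing variances with those under the uniform law, where the covariates are independent. Thus $\mathrm{Id}+T$ is invertible, with inverse $\mathrm{Id}-Q$ and $Q=T-T(\mathrm{Id}+T)^{-1}T$. The kernel of $T$ is $C^2$, so this formula shows that the kernel of $Q$ is $C^1$.

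On the Banach space of $D$-tuples of absolutely continuous functions, use the norm $\|\theta\|_*=\|\theta\|_1+\gamma\|\theta'\|_1$. Both $T$ and $Q$ are bounded in this norm, uniformly in $n$. Define

$$(T_n\theta)_d(u)=\sum_{k\ne d}P_n[\{W_d(u,X_d)-1\}\theta_k(X_k)].$$

Equations (3) and (4) are equivalent to $(\mathrm{Id}+T_n)\theta=r$ with $r_d=P_n[\{W_d(\cdot,X_d)-1\}Y]$. The vector $\widehat{\mathbf m}_d$ is recovered by centring the values $\theta_d(X_{di})$. By (16) and (18),

$$\|(T_n\theta)_d^{(j)}\|_\infty\le Ch_d^{-j}\|\theta\|_*,\qquad j\le2. \tag{20}$$

We claim that $\|(T_n-T)\theta\|_\infty\le o(1)\|\theta\|_*$. By (18), replacing each $\theta_k$ by its cell averages changes $T_n\theta$ and $T\theta$ by at most $C\delta\|\theta'\|_1=o(1)\|\theta\|_*$. For a cell $I$, freeze $W_d(u,\cdot)$ at the midpoints $y_{I'}$ of the cells $I'$. Then (17) and A2 give

$$\begin{aligned}P_n[W_d(u,X_d)1_I(X_k)]&=P(X_k\in I\mid X_d=u)\sum_{I'}W_d(u,y_{I'})P_n[1_{I'}(X_d)]+o(\delta)\\&=P(X_k\in I\mid X_d=u)+o(\delta).\end{aligned}$$

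Also $P_n[1_I(X_k)]=P(X_k\in I)+o(\delta)$. Multiplying by the cell averages and summing over $I$ proves the claim.

The claim, (20) and $\gamma/a_n\to0$ show that $T_n-T\to0$ in the operator norm of $\|\cdot\|_*$. By a Neumann series, $\mathrm{Id}+T_n$ has a uniformly bounded inverse. This proves that (3) is uniquely solvable, and its solution is then continuous in $\mathbf h$.

If $(\mathrm{Id}+T_n)\theta=r$, then $\theta=(\mathrm{Id}-Q)\{r-(T_n-T)\theta\}$. Hence the linear functional $L_{\mathbf h}(r)=\sum_d\theta_d(x_d)$ satisfies, for every $r$,

$$\Big|L_{\mathbf h}(r)-\sum_d\Big\{r_d(x_d)-\int_0^1q_dr_d\Big\}\Big|\le o(1)\|r\|_*. \tag{21}$$

Suppose now that the responses are $\phi(\mathbf X_i)+e_i$, with $\phi$ additive. Put

$$\beta_d=P_n[W_d(\cdot,X_d)\phi_d(X_d)]-\phi_d,\qquad N_d=P_n[W_d(\cdot,X_d)e].$$

Then the fit minus $\phi$ equals

$$(1-D)\bar e+\sum_d\Delta_d,\qquad\text{where }(\mathrm{Id}+T_n)\Delta=\beta+N. \tag{22}$$

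To check this, substitute $\theta_d=\phi_d-P_n\phi_d(X_d)-\bar e+\Delta_d$ and note that $T_n$ annihilates constants.

*Step 3: the variance.* By (17), $\|W_d(\cdot,v)\|_*\le C$ and $\|\partial_vW_d(\cdot,v)\|_*\le C/h_d$. Applying (21) and (22) with $\phi=0$ gives

$$nw_i=\sum_d\omega_d(X_{di}),\qquad\omega_d=W_d(x_d,\cdot)+\varrho_d,\qquad\|\varrho_d\|_\infty+h_d\|\varrho_d'\|_\infty\le C. \tag{23}$$

In particular $\sum_i|w_i|\le C$. By (17) and (18), $P_n|W_d(x_d,X_d)W_k(x_k,X_k)|\le C$ for $d\ne k$. Therefore

$$n\mathrm V_{\mathbf h}=\sum_dP_n[W_d(x_d,X_d)^2\sigma^2(\mathbf X)]+O(1).$$

Formula (19) and Riemann sums now give the second part of (9).

*Step 4: the bias.* For additive $\phi$ with $C^2$ components, let $\mathcal B_{\mathbf h}\phi=\sum_iw_i\phi(\mathbf X_i)-\phi(\mathbf x)$. By (22), $\mathcal B_{\mathbf h}\phi=L_{\mathbf h}(\beta)$. Taylor's formula gives $\beta_d(u)=h_d^2\int G_d(u,v)\phi_d''(v)\,dv$, where

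$$G_d(u,v)=h_d^{-2}P_n\big[W_d(u,X_d)|X_d-v|\,1\{v\text{ lies between }u\text{ and }X_d\}\big].$$

We have $|G_d(u,v)|\le Ch_d^{-1}1\{|u-v|\le h_d\}$. For $u\in[h_d,1-h_d]$, (19) gives

$$G_d(u,v)=h_d^{-1}\big[\kappa\{(v-u)/h_d\}+o(1)\big],\qquad\kappa(t)=\int(z-|t|)_+K(z)\,dz,$$

and $\int\kappa=\mu_2/2$. The differentiated reproduction of linear functions gives $|\beta_d'(u)|\le C\int_{|v-u|\le h_d}|\phi_d''(v)|\,dv$. Hence

$$\|\beta_d\|_*\le Ch_d^2\|\phi_d''\|_1. \tag{24}$$

Moreover, $\int q_d(u)G_d(u,v)\,du$ is bounded, and it equals $\mu_2q_d(v)/2+o(1)$ outside $E_d=[0,2h_d]\cup[1-2h_d,1]$. Substitution in (21) yields

$$\Big|\mathcal B_{\mathbf h}\phi-\sum_dh_d^2\Gamma_d(\phi_d)\Big|\le\sum_dh_d^2\Big\{C\sup_{|v-x_d|\le h_d}|\phi_d''(v)-\phi_d''(x_d)|+C\int_{E_d}|\phi_d''|+o(1)\mathcal M_d(\phi_d'')\Big\}. \tag{25}$$

Taking $\phi=m$ completes the proof of (9).

We record two further bounds, the second for any $g\ge\delta$:

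$$|\mathcal B_{\mathbf h}\phi|\le C\sum_dh_d^2\mathcal M_d(\phi_d''),\qquad|\mathcal B_{\mathbf h}\phi|\le C\sum_d\mathcal M_d(|\phi_d|+g|\phi_d'|). \tag{26}$$

The first follows from (21), (24) and the bound on $G_d$. For the second, (18) and (23) show that, for each cell $I$,

$$\sum_i|w_i|1_I(X_{di})\le C\delta\big(1+h_d^{-1}1\{I\text{ meets }[x_d-h_d,x_d+h_d]\}\big).$$

Apply (16) on each cell, and use $\sum_iw_i=1$ and $|\phi_d(x_d)|\le\mathcal M_d(\phi_d)$. □

**Lemma 2.** *Under A1–A6, write $\widehat m_0-m=(1-D)\bar\varepsilon+\sum_d\Delta_d$ as in (22). Then*

$$\mathcal M_d(|\Delta_d|+g|\Delta_d'|)=O_P(\tau_n),\qquad\mathcal M_d(\Delta_d'')=O_P(\rho_n),\qquad\|\widehat m_0-m\|_\infty=o_P(\rho_n).$$

**Proof.** In this proof, $W_d$, $T_n$, $\beta$ and $N$ refer to the pilot, with $\phi=m$ and $e=\varepsilon$. We have $\Delta=\beta+N-U$, where $U=T_n\Delta$. Note that $\tau_n=O(g^2)$ and $\tau_n=o(\rho_n)$.

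*The term $\beta$.* Put $\bar s=\min(s,p+1)$, and subtract from $m_d$ its Taylor polynomial at $u$ of degree $\lceil\bar s\rceil-1$. Polynomial reproduction and (17) give

$$\|\beta_d^{(j)}\|_\infty\le Cg^{\bar s-j} \tag{27}$$

for $j=0,1$, and also for $j=2$ if $\bar s>2$. If $s=2$ and $p\ge2$, the quadratic Taylor polynomial gives $\|\beta_d''\|_\infty\le C\pi_n$. Thus $\mathcal M_d(\beta_d'')\le C\pi_n$ whenever $p\ge2$.

Let $p=1$, and define

$$M_j(u)=P_n[W_d(u,X_d)(X_d-u)^j]=g_d^j\,\frac{\hat s_2\hat s_j-\hat s_1\hat s_{j+1}}{\hat s_0\hat s_2-\hat s_1^2}(u).$$

The smoothing error of a monic quadratic is $M_2$. Expanding $m_d$ to second order at $u$ therefore gives

$$\beta_d''(u)=\tfrac12m_d''(u)M_2''(u)+O(\pi_n), \tag{28}$$

and $M_2''$ is bounded by (17).

The unconditional variance of $\hat s_j^{(l)}(u)$ is at most $C/(ng^{1+2l})$ for $l\le3$. By (16),

$$g^l\|(\hat s_j-\mathrm E\hat s_j)^{(l)}\|_\infty=O_P\{(ng^2)^{-1/2}\}=o_P(g^{3/2}),\qquad l\le2. \tag{29}$$

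On $[g_d,1-g_d]$, the first two derivatives of $\mathrm E\hat s_j$ are bounded, by A2. So $g\hat s_j'=O_P(g)$ and $g^2\hat s_j''=o_P(g^{3/2})$ uniformly there. The chain rule gives

$$\sup_{[g_d,1-g_d]}\big(|M_2'|+|M_2''|+|M_3''|\big)=o_P(g). \tag{30}$$

Thus $\beta_d''$ is uniformly $O_P(\pi_n)$ on this interval. It is bounded on the complement, which has length $2g_d$ and stays away from $x_d$. Since $g\le\pi_n$ when $p=1$, we again obtain $\mathcal M_d(\beta_d'')=O_P(\pi_n)$.

*The term $N$.* By (17),

$$\mathrm E\,N_d^{(j)}(u)^2\le C/(ng^{1+2j}),\qquad j\le3. \tag{31}$$

The process $\Xi(u)=(ng)^{1/2}\sum_{j\le3}g^j|N_d^{(j)}(u)|$ has bounded second moments. Its values at distance greater than $2g_d$ are conditionally independent. For $t\ge g$, the variable $t^{-1}\int_{|u-x_d|\le t}\Xi$ therefore has mean at most $C$ and variance at most $Cg/t$. These variances are summable over $t=2^lg$, so the supremum over $t\ge g$ is $O_P(1)$. For $t<g$, apply (16) on $[x_d-g,x_d+g]$. We conclude that

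$$\mathcal M_d(N_d^{(j)})=O_P\{g^{-j}(ng)^{-1/2}\},\qquad j\le2.$$

Also, (16) and (31) give $\|N_d\|_\infty=O_P\{(ng^2)^{-1/2}\}=o_P(\rho_n)$.

*The term $U$.* By (27) and (31), $\|\Delta\|_*\le C\|\beta+N\|_*=O_P(\tau_n)$. Then (20) gives $\|U\|_\infty+g\|U'\|_\infty=O_P(\tau_n)$. Hence $\|\Delta'\|_2=O_P(\tau_n/g)=O_P(g)$.

Fix $d\ne k$ and define

$$\chi(v)=\int_0^1\Delta_k(y)\frac{f_{dk}(v,y)}{f_d(v)}\,dy,\qquad F(u,y)=P_n\big[\partial_u^2W_d(u,X_d)\{1(X_k>y)-P(X_k>y\mid X_d)\}\big].$$

The contribution of $\Delta_k$ to $U_d''(u)$ is exactly

$$P_n[\partial_u^2W_d(u,X_d)\chi(X_d)]+\int_0^1F(u,y)\Delta_k'(y)\,dy.$$

The weights $\partial_u^2W_d$ annihilate linear functions. So the first term is at most $C\|\chi''\|_\infty\le C\|\Delta_k\|_1=O_P(\tau_n)$.

For the second term, condition on the $d$th coordinates only. Work on the event, larger than $\Omega_n$, that their cell frequencies are as in Step 1; the bound (17) holds there. The summands of $F$ are then independent and centred, so $\mathrm EF^2\le C/(ng^5)$ and $\mathrm E(\partial_uF)^2\le C/(ng^7)$. By (16), $\int\sup_uF(u,y)^2dy=O_P\{(ng^6)^{-1}\}$. The Cauchy–Schwarz inequality now gives

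$$\|U''\|_\infty=O_P\{\tau_n+g^{1/2}(ng^5)^{-1/2}\}=o_P(\rho_n). \tag{32}$$

Adding the bounds for $\beta$, $N$ and $U$, and using $\bar\varepsilon=O_P(n^{-1/2})$, proves the lemma. □

**Proof of Theorem 1.** Since $\mathrm B^*_{\mathbf h}-\mathrm B_{\mathbf h}=\mathcal B_{\mathbf h}(\widehat m_0-m)$, the bound (10) follows from (26) and Lemma 2.

Put $\widetilde{\mathrm V}_{\mathbf h}=\sum_iw_i^2\varepsilon_i^2$. By the triangle inequality,

$$\big|(\mathrm V^*_{\mathbf h})^{1/2}-\widetilde{\mathrm V}_{\mathbf h}^{1/2}\big|\le C\|\widehat m_0-m\|_\infty\mathrm V_{\mathbf h}^{1/2}=o_P(\rho_n)\mathrm V_{\mathbf h}^{1/2}.$$

With $\xi=\varepsilon^2-\sigma^2(\mathbf X)$, (23) gives

$$n(\widetilde{\mathrm V}_{\mathbf h}-\mathrm V_{\mathbf h})=\sum_{d,k}P_n[\omega_d(X_d)\omega_k(X_k)\xi].$$

Fix a power of two $t\ge a_n/2$, and consider all $\mathbf h\in H_n$ with $\min_dh_d\in[t,2t)$. For these, $n\mathrm V_{\mathbf h}\ge c/t$ and

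$$|\omega_d(v)|+t|\omega_d'(v)|\le C/(t+|v-x_d|).$$

Cut $[0,1)$ into blocks $[jt,(j+1)t)$. Let $I_y$ be the part of the block of $y$ that lies at or to the right of $y$. Then $\omega_d(v)=\int1(v\in I_y)\,\zeta_d(dy)$, where $\zeta_d$ has atoms $\omega_d(jt)$ at the points $jt$ and density $\omega_d'$. Each $|\zeta_d|$ is dominated by a measure that does not depend on $\mathbf h$ and has mass at most $C/\{t(1+l)\}$ on a block that is $l$ blocks away from $x_d$.

By A3, $\mathrm E|P_n[1_{I_y}(X_d)1_{I_{y'}}(X_k)\xi]|$ is at most $Ctn^{-1/2}$ when $d\ne k$. When $d=k$, it is at most $C(t/n)^{1/2}$, and it vanishes unless $y$ and $y'$ share a block. Integrating against the dominating measures gives

$$\mathrm E\sup_{\mathbf h}\Big|\frac{\widetilde{\mathrm V}_{\mathbf h}}{\mathrm V_{\mathbf h}}-1\Big|\le Ctn^{-1/2}\{t^{-1}\log^2(1/t)+t^{-3/2}\}\le C(nt)^{-1/2}.$$

Summing over the powers of two proves (11).

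Finally, put $z=|\mathrm B^*_{\mathbf h}-\mathrm B_{\mathbf h}|/\mathrm{MSE}(\mathbf h)^{1/2}$. Then

$$|\mathrm{MSE}^*(\mathbf h)/\mathrm{MSE}(\mathbf h)-1|\le2z+z^2+|\mathrm V^*_{\mathbf h}/\mathrm V_{\mathbf h}-1|.$$

At a definite point, (9) gives $\mathrm{MSE}(\mathbf h)\ge c|\mathbf h|^4$. At every point, it gives $\mathrm{MSE}(\mathbf h)\ge c/(nA_n)$. Thus $\sup_{\mathbf h}z=O_P(\Lambda_n\rho_n)$, which proves (12). □

**Lemma 3.** *Assume A5 and let $\mathbf x$ be definite or indefinite. Let $B_n,V_n$ be nonrandom continuous functions on $H_n$ with the expansions (9), and put $F_n=n\ell_n(B_n^2+V_n)$. Then $\min F_n\to\Psi$. If $F_n(\mathbf h_n)\to\Psi$, then $\mathbf h_n/\ell_n\to\mathbf t^\circ$, and at an indefinite point also $nA_nB_n(\mathbf h_n)^2\to0$.*

**Proof.** At a definite point, $F_n(\ell_n\mathbf t)$ is uniformly $1+o(1)$ times the function that defines $\mathbf t^\circ$. That function has compact sublevel sets and a unique minimizer, and $\ell_n\mathbf t^\circ\in H_n$ for large $n$. The assertions follow.

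At an indefinite point, choose $b_j>0>b_k$ and $\eta\in(0,1)$. Multiplying $t_j^\circ$ by $1-\eta$ makes $\sum_db_dt_d^2$ negative. Multiplying $t_k^\circ$ instead makes it positive. For large $n$, the segment joining these two vectors, scaled by $A_n$, lies in $H_n$ and contains a zero of $B_n$. Hence $\limsup\min F_n\le\Psi/(1-\eta)$, where $\eta$ is arbitrary.

Conversely, suppose that $F_n(A_n\mathbf t_n)$ is bounded. The variance term keeps the coordinates of $\mathbf t_n$ away from zero. Since $nA_n^5\to\infty$, every limit point $\mathbf t$ satisfies $\sum_db_dt_d^2=0$. Along the corresponding subsequence, the variance term alone tends to $\sum_dv_d/t_d\ge\Psi$, with equality only at $\mathbf t^\circ$. This proves the remaining assertions. □

**Proof of Theorem 2.** Lemma 3 applies to $(\mathrm B,\mathrm V)$ on $\Omega_n$. By Theorem 1, it also applies to $(\mathrm B^*,\mathrm V^*)$ along subsequences on which the remainders converge almost surely. This proves (a).

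At an indefinite point, it also gives $nA_n\mathrm B^{*2}_{\widehat{\mathbf h}}\to0$ and $nA_n\mathrm V_{\widehat{\mathbf h}}\to\Psi$ in probability. These limits imply (13). The rest of (b) follows from (10).

For (c), let $N^{\mathbf h}_d=P_n[W_d(\cdot,X_d)\varepsilon]$ be computed with degree one and bandwidth $h_d$. By (22),

$$\widehat m_{\mathbf h}(\mathbf x)-m(\mathbf x)-\mathrm B_{\mathbf h}=(1-D)\bar\varepsilon+L_{\mathbf h}(N^{\mathbf h}).$$

Put $\mathbf h^\circ=\ell_n\mathbf t^\circ$, and consider those $\mathbf h\in H_n$ with $|h_d/h_d^\circ-1|\le\eta\le1/2$ for all $d$. By (17), $\mathrm E|\partial_{h_d}\partial_u^jN_d^{\mathbf h}(u)|\le C\ell_n^{-1-j}(n\ell_n)^{-1/2}$ for $j=0,1$. Integration in $h_d$ gives

$$\mathrm E\sup_{\mathbf h}\Big\{\sum_d|N_d^{\mathbf h}(x_d)-N_d^{\mathbf h^\circ}(x_d)|+\|N^{\mathbf h}-N^{\mathbf h^\circ}\|_*\Big\}\le C\eta(n\ell_n)^{-1/2}.$$

Moreover, $\|N^{\mathbf h^\circ}\|_*=O_P\{(n\ell_n)^{-1/2}\}$ and $\int q_dN_d^{\mathbf h^\circ}=O_P(n^{-1/2})$. Since $\eta$ is arbitrary, (a) and (21) show that the numerator of (14) equals

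$$\sum_dN_d^{\mathbf h^\circ}(x_d)+o_P\{(n\ell_n)^{-1/2}\}.$$

This sum is linear in the errors, with coefficients $O\{(n\ell_n)^{-1}\}$. Its conditional variance is equivalent to $\sum_dv_d/(nh_d^\circ)$, and so is $\mathrm V^*_{\widehat{\mathbf h}}$ in probability. Lyapunov's theorem gives (14).

The last assertion requires $n\ell_n(\mathrm B^*_{\widehat{\mathbf h}}-\mathrm B_{\widehat{\mathbf h}})^2\to0$ in probability. This follows from (10) at a definite point and from (13) at an indefinite one. □

**Proof of Theorem 3.** *Upper bounds.* The proof of Theorem 1 uses the model only through $f$, the Hölder norm of $m$, bounds for $\sigma^2$, $\sigma^{-2}$ and the fourth moment, and, at a definite point, a lower bound for the $|b_d|$. In particular, it needs only the order $\mathrm V_{\mathbf h}\asymp\sum_iw_i^2\asymp1/(n\min_dh_d)$. It is therefore uniform on $\mathcal N$.

Here $\rho_n\asymp g_*^{s-2}$ and $(nA_n^5)^{1/2}g_*^{s-2}=(A_n/g_*)^{5/2}$. This gives the upper bound in (a) and the sufficiency in (c).

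For (b), (9) and the intermediate value theorem give, uniformly on $\mathcal N$, a zero of $\mathrm B_{\mathbf h}$ whose coordinates are all of order $A_n$. By (10) and (11), each of $\mathrm{MSE}$ and $\mathrm{MSE}^*$ is at most $O_P(1)$ times the other plus $O_P(\tau_n^2)$. Hence $\mathrm{MSE}(\widehat{\mathbf h})=O_P\{(nA_n)^{-1}+\tau_n^2\}$ uniformly, and $\tau_n^2\asymp(ng_*)^{-1}$.

*Two alternatives.* We use Le Cam's two-point method (see Tsybakov, 2009). Suppose that two sample laws with the same design are within $1/4$ in total variation. If the events of success under the two laws are disjoint on $\Omega_n$, the failure probabilities sum to at least $3/4-o(1)$. One of them then exceeds $1/3$ for large $n$. Below, $\Omega_n$ refers to the centre of $\mathcal N$, which carries the superscript 0.

Let $\psi(t)=\exp\{-t^2/(1-t^2)\}$ for $|t|<1$, and $\psi(t)=0$ otherwise. This function is smooth, and $1-\psi(t)\asymp\min(t^2,1)$.

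- Alternative 1 adds $\phi(z_1)=\eta g_*^s\psi\{(z_1-x_1)/g_*\}$ to $m^0(\mathbf z)$.
- Alternative 2 multiplies $\sigma_0^2(\mathbf z)$ by $1+\eta(na_n)^{-1/2}\psi\{(z_1-x_1)/(2a_n)\}$.

The Kullback–Leibler divergence of each sample law from that of the centre is at most $C\eta^2$. Fix $\eta$ so small that, for large $n$, both alternatives lie in $\mathcal N$ and Pinsker's inequality bounds the total variation by $1/4$.

Let $\beta_1$ be the local linear smoothing error of $\phi$. By (19),

$$-\beta_1(x_1)=\eta g_*^sP_n\big[W_1(x_1,X_1)\big(1-\psi\{(X_1-x_1)/g_*\}\big)\big]\asymp g_*^{s-2}\min(h_1,g_*)^2.$$

On the other hand, $\|\beta_1\|_*\le Cg_*^{s-1}\min(h_1,g_*)^2$. For $h_1\le g_*$ this is (24). For $h_1>g_*$ it follows from $\|\beta_1\|_*\le\|\phi\|_*+CP_n|\phi(X_1)|$. By (21), uniformly on $H_n$,

$$\mathrm B^0_{\mathbf h}-\mathrm B^1_{\mathbf h}\asymp g_*^{s-2}\min(h_1,g_*)^2,\qquad\mathrm V^1_{\mathbf h}=\mathrm V^0_{\mathbf h}. \tag{33}$$

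*Part (a).* For each term of $r_n$, truncated at one, it suffices to find an alternative such that every design in $\Omega_n$ admits a bandwidth at which the two MSE values have a relative difference of at least that order.

At a definite point, take all $h_d=n^{-1/5}$. By (9) and (33), $|\mathrm{MSE}^1/\mathrm{MSE}^0-1|\asymp g_*^{s-2}$.

At an indefinite point, put $\ell=\min(A_n,g_*)$, so that $n\ell^5\to\infty$. Take a fixed segment as in Lemma 3 and scale it by $\ell$. Along it, $\mathrm B^0_{\mathbf h}$ passes from below $-c\ell^2$ to above $c\ell^2$, while $(\mathrm V^0_{\mathbf h})^{1/2}=o(\ell^2)$. Hence it contains a point with $\mathrm B^0_{\mathbf h}=-(\mathrm V^0_{\mathbf h})^{1/2}$. At that point,

$$\frac{\mathrm{MSE}^1}{\mathrm{MSE}^0}-1=z+\frac{z^2}2,\qquad z=\frac{\mathrm B^0_{\mathbf h}-\mathrm B^1_{\mathbf h}}{(\mathrm V^0_{\mathbf h})^{1/2}}\asymp(\ell/g_*)^{5/2}.$$

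For the remaining term, take all $h_d=a_n$. Then $\mathrm{MSE}^0\asymp1/(na_n)$. By (18), (19) and (23), $\sum_iw_i^21\{|X_{1i}-x_1|\le a_n\}\ge c/(na_n)$. Alternative 2 therefore increases the MSE by a relative amount of at least $c(na_n)^{-1/2}$.

*Part (b).* For every $\mathbf h\in H_n$,

$$\max_{j=0,1}\mathrm{MSE}^j(\mathbf h)\ge\frac c{nh_1}+\frac14(\mathrm B^0_{\mathbf h}-\mathrm B^1_{\mathbf h})^2\ge\frac{c'}{n\min(A_n,g_*)}.$$

If $h_1\le g_*$, the last inequality comes from the first term. Otherwise it comes from (33) and $g_*^{2s}=1/(ng_*)$. Thus no bandwidth succeeds under both laws.

*Part (c).* Suppose that $A_n\ge cg_*$ along a subsequence. By (33), Lemma 3 applies to the centre and to Alternative 1 with the same $\mathbf t^\circ$. Suppose there were designs in $\Omega_n$ and bandwidths $\mathbf h_n$, along a further subsequence, whose risk ratios tend to one under both models. Lemma 3 would give $\mathbf h_n/A_n\to\mathbf t^\circ$ and $nA_n(\mathrm B^0_{\mathbf h_n}-\mathrm B^1_{\mathbf h_n})^2\to0$. But (33) bounds the last quantity below by a positive multiple of $A_n/g_*$, a contradiction.

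Hence there is $c'>0$ such that, on $\Omega_n$ and for large $n$ in the subsequence, no bandwidth has risk ratio at most $1+c'$ under both models. The two-point bound finishes the proof. □

**Proof of Theorem 4.** Use the decomposition $\Delta=\beta+N-U$ from Lemma 2. By (26) and (32), $U$ contributes $o_P(\rho_n|\mathbf h|^2)$ to $\mathrm B^*_{\mathbf h}-\mathrm B_{\mathbf h}$.

*The term $\beta$.* The smoothing error of $v\mapsto(v-u)^3$ at the point $t$ is $M_3(t)+3(t-u)M_2(t)$. Since $s>3$, a cubic expansion refines (28) to

$$\beta_d''(u)=\tfrac12m_d''(u)M_2''(u)+\tfrac16m_d'''(u)\{M_3''(u)+6M_2'(u)\}+o(g).$$

By (30), $\beta_d''=o_P(g)$ uniformly on $[g_d,1-g_d]$.

Near zero, $\mathrm E\hat s_j(u)=\int_{-u/g_d}^1t^jK(t)f_d(u+g_dt)\,dt$. Together with (29), this gives, in probability,

$$\hat s_j(0)\to f_d(0)\nu_j,\qquad g_d\hat s_j'(0)\to f_d(0)K(0)1\{j=0\}.$$

Differentiating the formula for $M_2$ yields $M_2'(0)=c_Kg_d+o_P(g)$. By reflection, $M_2'(1)=-c_Kg_d+o_P(g)$. In view of (30), the integral of $M_2''$ over each boundary interval is $-c_Kg_d+o_P(g)$. By (28),

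$$\int_0^1q_d\beta_d''=-\tfrac12c_Kg_d\{q_d(0)m_d''(0)+q_d(1)m_d''(1)\}+o_P(g).$$

Thus $\Gamma_d(\beta_d)=g\lambda_d+o_P(g)$. For $\phi_d=\beta_d$, the braces in (25) are $o_P(g)+O(A_n)=o_P(g)$.

*The term $N$.* For $\phi_d=N_d$, (31) and Lemma 2 bound the braces in (25) by

$$O_P\big[\{A_n/g+A_n+o(1)\}(ng^5)^{-1/2}\big]=o_P(\rho_n).$$

Integration by parts gives $\int q_dN_d''=O_P\{(ng^3)^{-1/2}\}=o_P(\rho_n)$. This proves (15) with $Z_{nd}=\frac12\mu_2(ng^5)^{1/2}N_d''(x_d)$.

By (29), uniformly for $|v-x_d|\le g_d$,

$$\partial_u^2W_d(x_d,v)=g_d^{-3}\big[K''\{(v-x_d)/g_d\}/f_d(x_d)+o_P(1)\big].$$

So the conditional variance of $Z_{nd}$ tends to $\varsigma_d^2$. The conditional covariances are $O(g)$, by (18). Lyapunov's theorem gives the joint limit.

*Consequences.* Let $\mathbf t$ be fixed with $\sum_dt_d^2\lambda_d\ne0$. Every subsequential limit law of

$$\rho_n^{-1}\sum_dt_d^2\{g\lambda_d+(ng^5)^{-1/2}Z_{nd}\}$$

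is a nondegenerate normal law or a nonzero constant. Its absolute value is therefore $\asymp_P1$.

In case (a), note that $(na_n)^{-1/2}=o(n^{-1/4})=o(\rho_n)$. Thus (12) gives the upper bound, and the right side of (11) is $o_P(\rho_n)$. For the lower bound, choose such a $\mathbf t$ with positive coordinates and take $\mathbf h=n^{-1/5}\mathbf t$. Then $|\mathrm B^{*2}_{\mathbf h}-\mathrm B^2_{\mathbf h}|\asymp_P\rho_n\mathrm{MSE}(\mathbf h)$.

In case (b), Theorem 2(a) and (15) give $nA_n(\mathrm B^*_{\widehat{\mathbf h}}-\mathrm B_{\widehat{\mathbf h}})^2\asymp_P\Lambda_n^2\rho_n^2$. Here

$$\Lambda_n\rho_n=(nA_n^5g^2)^{1/2}+(A_n/g)^{5/2},$$

and the last term tends to zero. By (13), $\mathcal R_n\asymp_P1+nA_n^5g^2$, and $\mathcal R_n\to1$ forces $nA_n^5g^2\to0$. That condition implies $\mathcal E_n\to0$ by (12), which in turn implies $\mathcal R_n\to1$. □

**Proof of Theorem 5.** We first show that

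$$\max_{g\in\mathcal G}\max_{j\le2}\,(ng)^{1/2}g^j\|N_d^{(j)}\|_\infty=O_P\{(\log n)^{1/2}\}.$$

Truncate the errors at $n^{1/3}$. By A3, this changes no observation with probability tending to one, and it changes the conditional means by $O(1/n)$. At a fixed $u$, the normalized sum has bounded variance, and its summands are bounded by $Cn^{1/3}(ng)^{-1/2}\le Cn^{-1/15}$. Bernstein's inequality gives the required bound on a grid of mesh $n^{-2}$, simultaneously for all $g\in\mathcal G$. By (17), the derivative of the normalized sum is $O(n)$, so the bound extends to $[0,1]$.

Combining this with (20), (22) and (27) gives, uniformly in $g\in\mathcal G$,

$$\|\widehat m_{0,g}-m\|_{(g)}\le Cg^s+O_P\{(\log n)^{1/2}\}(ng)^{-1/2}.$$

Choose $g_0\in\mathcal G$ with $g_0\asymp g_*$. For $g\le g_0$ we have $g^s\le C(ng)^{-1/2}$, and the norm $\|\cdot\|_{(g)}$ increases with $g$. So $g_0$ satisfies the condition defining $\widehat g$ with probability tending to one. On that event $\widehat g\ge g_0$. The condition for $\widehat g$, applied with $g'=g_0$, gives

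$$\|\widehat m_{0,\widehat g}-m\|_{(g_0)}=O_P(g_*^s\log n).$$

Thus the pilot error is uniformly $O_P(\tau_n)=o_P(\rho_n)$, and the second derivatives of its components are uniformly $O_P(\rho_n)$. The first bound in (26) and $\sum_i|w_i|\le C$ give (10). The remaining arguments for Theorems 1 and 2 use no other property of the pilot. □
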